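# A Low-Degree Barrier at Rank Four for Near-Efficient Inference of Poisson Tensors with Positive Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Poisson tensors of fixed order $N\ge3$ and side length $I$ whose mean is a sum of a fixed number $R\ge2$ of rank-one terms, with factor entries in a fixed positive interval. With about $H$ counts, $I\le H\le I^N$, the Cramér–Rao lower bound (CRLB) for the mean squared error per entry has order $I/H$. For $R\le3$, we give a polynomial-time estimator that attains this order up to logarithms, with no separation or conditioning assumption. For $R\ge4$, every estimator given by polynomials of polylogarithmic degree has worst-case error at least $\min\{1,I^{3/2}/H\}$, up to logarithms. When $N\le4$ or $R\le7$, our polynomial-time upper bound and low-degree lower bound match at $\min\{1,I^{k/2}/H\}$, where $k=\min\{N,\lfloor R/2\rfloor+1\}$. They also match at every other order and rank, provided $H$ is a rational power of $I$ and the ratio of the factor bounds avoids a finite set.

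## 1 Introduction

Inference from count tensors often assumes that the Poisson parameters have a canonical polyadic (CP) decomposition of small rank. López, Prasadan, Llosa-Vite, Lehoucq and Dunlavy [1] call an estimator *near-efficient* if its error matches the CRLB up to constants and logarithms. They establish this at rank one. At larger ranks, they give a squared error bound for the parameter tensor that is nearly linear in the side length. Their estimator is the global solution of a nonconvex program, and they leave open whether tractable algorithms can approach the CRLB beyond rank one.

The answer depends on which of two parameter spaces in [1] is used. Their higher-rank theorems bound the entries of the tensor and allow signed factors. That space contains tensor PCA already at rank two, so it inherits a familiar computational barrier. Their rank-one theorem and all their experiments instead use factors with entries in a positive interval. Such factors tend to show in low-order marginal tables, and the usual rank-two hard instance is no longer available.

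This paper determines how much positivity helps in estimating the parameter tensor, at fixed order and rank. Near-efficiency extends in polynomial time through rank three, uniformly over degenerate and non-identifiable decompositions. At rank four, we give an example on which every low-degree estimator loses a power of the side length, once the number of counts is polynomially larger than the side length. For orders at least four, a second loss appears at rank six. One estimator matches both lower bounds up to logarithms, and its error exponent is bounded independently of the order.

Both directions reduce to an extremal problem about the mixed moments of $R$ weighted points. A configuration with small moments gives a hard prior. Conversely, whatever our estimator fails to find gives such a configuration.

Subsection 1.1 reviews earlier work. Section 2 states and discusses the results in simplified form. Sections 3 and 4 prove the general upper and lower bounds, and Section 5 evaluates them. Section 6 contains the required lemmas, and Section 7 concludes.

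### 1.1 Related Work

Without computational restrictions, the rate is known. Zhou and Zhu [2, Theorem 3.4] show that Poisson means of CP rank $R\le I$ with entries at most $p\le1$ have minimax squared Frobenius risk of order $\min\{IpR,p^2I^N\}$. They attain it in polynomial time at rank one, where the maximum likelihood estimator is explicit [3]. For matrices, Jain and Orlitsky [4] give a polynomial-time method with nearly linear sample size. For higher orders, sharp guarantees such as [5] assume lower bounds on singular values. The barrier $I^{N/2}$ for signed tensors appears in tensor PCA and tensor completion [6, 7, 8, 9]. Our use of Gram matrices of unfoldings follows that literature, particularly [9].

A normalized tensor with positive factors is a mixture of product distributions. The learning algorithms in [10, 11] have polynomial sample bounds but do not identify the optimal power of the alphabet size. Hiding a parity in a mixture is a known source of hardness [10]. Chen and Moitra [12] construct mixtures of $R$ product distributions whose first dependence has order about $\sqrt R$, and the last example in Section 5 is an explicit variant of theirs.

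Our lower bound adapts the cumulant method of Schramm and Wein [13] to Poisson noise. See [14] for recent sharp low-degree thresholds in tensor PCA. The contributions here are the estimator that matches these lower bounds, the moment inequality in Theorem 6, and the resulting exact dependence on the rank.

## 2 Main Results

We first describe the two benchmarks and then state the results.

Throughout, $N\ge3$, $R\ge2$ and the parameter bounds are fixed. Positive constants $c,C$ may depend on these and on other fixed parameters, but never on $I$, $H$ or the degree $D$. We take $I$ sufficiently large and write $\ell=\log I$. The letter $L$ denotes a factor $\ell^C$ that may change between lines. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 2.1 Cramér–Rao Lower Bound

For $0<\beta<\alpha$, define
$$
\mathcal P_R=\Big\{\sum_{r=1}^R u_r^{(1)}\circ\cdots\circ u_r^{(N)}\ :\ u_r^{(n)}\in[\beta,\alpha]^I\Big\}.
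$$
As in [1], let $\mathcal S_R$ consist of the tensors of real CP rank at most $R$ with entries in $[\tilde\beta,\tilde\alpha]$, where $0<\tilde\beta<\tilde\alpha$. We observe independent counts
$$
X\sim\mathrm{Poisson}(HI^{-N}M),\qquad I\le H\le I^N.
$$
The expected total count has order $H$. The model of [1] is $H=I^N$, and smaller $H$ gives sparse data. The *risk* of an estimator $\widehat M$ over a class is
$$
\sup_M\ I^{-N}\,\mathbb E\|\widehat M-M\|_F^2 .
$$

Let $K$ be the Jacobian of $M$ with respect to its factors, and let $V=\mathrm{diag}(M)$. The Fisher information is $HI^{-N}K^\top V^{-1}K$. The CRLB matrix for $M$ is therefore $H^{-1}I^NV^{1/2}\Pi V^{1/2}$, where $\Pi$ projects onto the range of $V^{-1/2}K$. Since $I\le\operatorname{rank}K\le NIR$, the CRLB per entry has order $I/H$. Applying the comparison of [1] to the parameter tensor, we call an estimator near-efficient if its risk is at most $LI/H$.

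### 2.2 Low-Degree Lower Bounds

An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in the counts. Polylogarithmic degree is a standard proxy for polynomial time [13].

**Definition 1.** A class has *computational rate* $r=r(I,H)$ if both of the following hold.

1. A randomized polynomial-time estimator has risk at most $Lr$.
2. For every $D\ge1$, every estimator of degree $D$ has risk at least $cD^{-C}r$.

Running time is counted in real arithmetic, with singular value decompositions allowed. The second condition is not a lower bound for all polynomial-time algorithms, and we do not claim that our estimator has low degree.

### 2.3 Tractable Parametric Inference

#### 2.3.1 Small Rank or Order: Explicit Rates

**Theorem 1.** *Let $k=\min\{N,\lfloor R/2\rfloor+1\}$. Over $\mathcal P_R$, a polynomial-time estimator has risk at most*
$$
L\min\{1,I^{k/2}/H\},
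$$
*and every estimator of degree $D\ge1$ has risk at least*
$$
cD^{-C}\min\{1,I^{\min\{k,4\}/2}/H\}.
$$
*In particular, if $N\le4$ or $R\le7$, the computational rate is $\min\{1,I^{k/2}/H\}$.*

For $H=I^N$, this gives the following total squared errors. The CRLB has order $I$ in every case.

| Rank | $N=3$ | $N=4$ | $N\ge5$ |
|---|---|---|---|
| $2,3$ | $I$ | $I$ | $I$ |
| $4,5$ | $I^{3/2}$ | $I^{3/2}$ | $I^{3/2}$ |
| $6,7$ | $I^{3/2}$ | $I^2$ | $I^2$ |
| $\ge8$ | $I^{3/2}$ | $I^2$ | see Theorem 2 |

**Corollary 1.** *For $R\le3$, there is a near-efficient polynomial-time estimator over $\mathcal P_R$. For $R\ge4$ and $H\ge I^{1+\epsilon}$, with $\epsilon>0$ fixed, no estimator of degree $I^{o(1)}$ is near-efficient over $\mathcal P_R$.*

#### 2.3.2 Larger Rank: Matching Exponents

The same estimator continues to match the low-degree bound outside the range of the explicit formula.

**Theorem 2.**

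*(a) Fix $N$, $R$ and a rational $h\in[1,N]$, and let $H=I^h$. For all but finitely many ratios $\alpha/\beta$, the class $\mathcal P_R$ has computational rate $I^e/H$ for some rational $e\ge1$.*

*(b) There is an integer $k_R$, depending only on $R$, with*
$$
2\lfloor\sqrt{R/2}\rfloor\le k_R\le\lfloor R/2\rfloor+1,
$$
*such that the following holds. For every $\alpha>\beta$ and all $N\ge N_0(R,\alpha/\beta)$, the computational rate of $\mathcal P_R$ at $H=I^N$ is $I^{k_R/2}/H$.*

For comparison, our proofs also give the Poisson version of the usual tensor PCA rate.

**Theorem 3.** *For every $R\ge2$, the class $\mathcal S_R$ has computational rate $\min\{1,I^{N/2}/H\}$.*

### 2.4 Discussion

The losses above are not information-theoretic. After thinning the counts by a constant factor if necessary, [2] gives risk $O(I/H)$ over both classes. At fixed rank, the computational exponent grows with the order for $\mathcal S_R$ and stays bounded for $\mathcal P_R$.

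The examples behind Theorem 1 also give conditional evidence against arbitrary polynomial-time estimators. For $(j,R)=(3,4)$ or $(4,6)$, $N\ge j$, and a small constant $\eta>0$, they place
$$
m_0\big(1+\eta\,v_1(i_1)\cdots v_j(i_j)\big),\qquad v_n\in\{\pm1\}^I,
$$
in $\mathcal P_R$. Take $\mathrm{Poisson}(2m_0H)$ random parity equations in the $v_n$, each correct with probability $(1+\eta)/2$. Keep those with positive sign and append uniform indices in the other modes. The resulting counts follow our model exactly. An estimator with vanishing risk would then recover all but a vanishing fraction of the parities. For $H\le I^{j/2-\epsilon}$, this is widely conjectured to be impossible in polynomial time; see [15].

Our results concern the worst-case error of the parameter tensor. They make no claim about factor recovery on the random instances tested in [1].

## 3 Mean Squared Error Bounds

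The general bounds use the following quantity.

**Definition 2.** For $\rho\ge1$, a *$\rho$-configuration* consists of weights $w\in[1,\rho^N]^R$ and a matrix $z\in[-1,1]^{R\times N}$. Its moments are
$$
\mu_S=\sum_{r=1}^Rw_r\prod_{n\in S}z_{rn},\qquad S\subseteq[N].
$$
It is *hidden* if $\mu_S=0$ for $|S|=1$ and $\mu_S^2\le I^{|S|/2}/H$ for $|S|\ge2$. Let $\Omega_\rho$ be the largest value of $\max_{S\ne\emptyset}\mu_S^2$ over hidden configurations.

Take unit weights, two rows $\pm(t,t,0,\dots,0)$ with $2t^2=\sqrt{I/H}$, and all other rows zero. This shows that
$$
\Omega_\rho\ge I/H. \tag{1}
$$

**Theorem 4.** *The estimator below runs in polynomial time. Its risk is at most $L\Omega_{\alpha/\beta}$ over $\mathcal P_R$, and at most $L\min\{1,I^{N/2}/H\}$ over $\mathcal S_R$.*

**The estimator.** Set $T=\lfloor NR\log_2(1+I^N)\rfloor+1$. Assign each count uniformly to one of $2T+1$ batches. This gives independent tensors
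$$
X^1,\dots,X^{2T+1}\sim\mathrm{Poisson}(\tau M),\qquad \tau=\frac{H}{(2T+1)I^N}.
$$
For each mode, maintain an orthonormal list $\mathcal A_n$, initially $\{I^{-1/2}\mathbf 1\}$. Let $P_n$ project onto its span, and put $Q_n=\mathrm{Id}-P_n$. A *level set* of mode $n$ is a nonempty set $\{i:a_i>t\}$ or $\{i:a_i<-t\}$, with $a\in\mathcal A_n$ and $t\ge0$.

A *test* consists of a set $S\subseteq[N]$ with $|S|\ge2$, a mode $n\in S$, and a level set $J_m$ for each $m\notin S$. For a tensor $Z$, form the $I\times I^{|S|-1}$ matrix $\pi(Z)$ by summing each mode $m\notin S$ over $J_m$ and unfolding along mode $n$. Put
$$
\lambda=\tau\prod_{m\notin S}|J_m|,\qquad \Delta=\lambda I^{|S|/2}.
$$
In round $t=1,\dots,T$, compute for every test with $\Delta\ge1$ the matrix
$$
G=Q_n\,\pi(X^{2t-1})\,\pi(X^{2t})^\top Q_n .
$$
If $\|G\|>\ell^3\Delta$ for some such test, choose one and append a top left singular vector of its $G$ to $\mathcal A_n$. Otherwise stop.

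Finally, output $(P_1\otimes\cdots\otimes P_N)X^{2T+1}/\tau$, with entries clipped to the range allowed in the class. Each mode has at most $I(T+1)$ level sets, so the running time is polynomial.

*Proof of Theorem 4.* The first three steps use only that $M$ is bounded and has CP rank at most $R$.

**Step 1: accuracy of the tests.** Condition on the earlier rounds and fix a test. Write
$$
q=I^{|S|-1},\qquad \Lambda=\tau\pi(M),\qquad B=Q_n\Lambda.
$$
The two observed matrices are $\Lambda+E_1$ and $\Lambda+E_2$, where all entries of $E_1,E_2$ are independent centered Poisson variables. The entries of $\Lambda$ are at most $C\lambda$, so $\|\Lambda\|_F\le C\Delta$.

Suppose $\Delta\ge1$. Then $\lambda I\le\Delta\le\lambda q$ and $\lambda\sqrt{Iq}=\Delta$. Apply Lemma 1 with $t=C\ell$, taking $F$ to be the identity, each coordinate vector, and $B^\top$. This gives
$$
\|E_2\|\le C\ell\sqrt{\lambda q},\qquad
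\max_j\|E_2e_j\|\le C\ell\sqrt\Delta,\qquad
\|E_iB^\top\|\le C\ell\sqrt\Delta\,\|B\|\quad(i=1,2).
$$
Conditioning on $E_2$ and taking $F=E_2^\top$ then gives
$$
\|E_1E_2^\top\|\le C\sqrt{\ell\lambda I}\,\ell\sqrt{\lambda q}+C\ell^2\sqrt\Delta\le C\ell^2\Delta.
$$
Expanding $G$, we obtain
$$
\|G-BB^\top\|\le C\ell\sqrt\Delta\,\|B\|+C\ell^2\Delta\le\tfrac14\|B\|^2+C\ell^2\Delta. \tag{2}
$$
There are polynomially many tests. With a large enough constant in $t$, (2) holds in all rounds with probability at least $1-I^{-N}$. We work on this event. By clipping, its complement contributes at most $CI^{-N}\le C/H$ to the risk.

**Step 2: termination.** Let $U_n$ have orthonormal columns spanning the mode-$n$ fibers of $M$. It has at most $R$ columns. Define
$$
A_n=I^{N/2}Q_nU_n,\qquad \Phi=\prod_n\det(\mathrm{Id}+A_n^\top A_n).
$$
Then $1\le\Phi\le(1+I^N)^{NR}$. We show that each appended vector at least halves $\Phi$.

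If $\|G\|>\ell^3\Delta$, then (2) gives $\|B\|^2\le\frac32\|G\|$ and $\|G-BB^\top\|\le\frac12\|G\|$. Write the appended vector as $a=Gy/\|G\|$, with $\|y\|=1$. Since $B=Q_nU_nU_n^\top\Lambda$,
$$
a=A_nx+x',\qquad x=\frac{U_n^\top\Lambda B^\top y}{I^{N/2}\|G\|},\qquad\|x'\|\le\tfrac12.
$$
Because $\Delta\le I^N$, we also have $\|x\|\le CI^{-N/2}\sqrt{\Delta/\ell^3}\le\frac12$.

The quantity $a^\top(\mathrm{Id}+A_nA_n^\top)^{-1}a$ is the minimum of $\|x\|^2+\|x'\|^2$ over all representations $a=A_nx+x'$. It is therefore at most $\frac12$. Appending $a$ replaces $A_n$ by $(\mathrm{Id}-aa^\top)A_n$. By the matrix determinant lemma, this multiplies $\Phi$ by
$$
1-a^\top A_n(\mathrm{Id}+A_n^\top A_n)^{-1}A_n^\top a=a^\top(\mathrm{Id}+A_nA_n^\top)^{-1}a\le\tfrac12.
$$
Hence the procedure stops within $T$ rounds.

**Step 3: the residual.** At termination, every test satisfies $\|B\|^2\le2\ell^3\Delta$. For $\Delta\ge1$ this follows from (2). For $\Delta<1$ it follows from $\|B\|\le C\Delta$.

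Regard $M$ as a multilinear form. We have shown that
$$
M(y_1,\dots,y_N)^2\le 2\ell^3I^{|S|/2}/\tau\le LI^{N+|S|/2}/H \tag{3}
$$
whenever $|S|\ge2$, the $y_m$ with $m\in S$ are unit vectors, some $y_n$ with $n\in S$ lies in the range of $Q_n$, and each remaining $y_m$ is the normalized indicator of a level set.

Call $b$ a *probe* of mode $m$ if it equals $I^{-1/2}\mathbf 1$ or $I^{-1/2}\mathbf 1+a^\pm$, where $a^\pm$ are the positive and negative parts of some $a\in\mathcal A_m$. Every $a\in\mathcal A_m$ is a difference of two probes, and
$$
b\ge0,\qquad\|b\|\le2,\qquad\sqrt I\le\|b\|_1\le2\sqrt I.
$$
Moreover, $a^+=\int_0^1\mathbf 1_{\{a>t\}}\,dt$ and $|\{a>t\}|\le\min\{I,t^{-2}\}$, and likewise for $a^-$. Thus a probe is a nonnegative combination of normalized level-set indicators, with coefficients summing to at most $2+\ell/2$.

For nonempty $S$, take unit vectors $v_n\in\operatorname{range}Q_n$ for $n\in S$, and probes $b_m$ for $m\notin S$. By (3),
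$$
I^{-N}M(v_S,b_{S^c})^2\le L\,I^{\max\{2,|S|\}/2}/H. \tag{4}
$$
For $|S|=1$, apply (3) after adding any other mode to $S$. Let $\Gamma$ be the largest value of the left side of (4) over all these choices.

Write $P=P_1\otimes\cdots\otimes P_N$. The residual $M-PM$ is an orthogonal sum of at most $2^N(T+1)^N$ pieces. Each piece applies $Q_n$ on a nonempty set of modes and projects onto one vector of $\mathcal A_m$ in every other mode. It has CP rank at most $R$, so it has at most $R^N$ nonzero coordinates in suitable orthonormal bases. Expanding each list vector into two probes bounds each squared coordinate by $CI^N\Gamma$. Hence
$$
I^{-N}\|M-PM\|_F^2\le L\Gamma.
$$
The last batch is independent of $P$, so its noise adds at most $CI^{-N}(T+1)^N/\tau\le L/H$ to the risk. Clipping cannot increase the error and keeps it bounded. Since (4) gives $\Gamma\le LI^{N/2}/H$, the claim for $\mathcal S_R$ follows.

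**Step 4: positivity.** Let $M\in\mathcal P_R$ and $\rho=\alpha/\beta$. Choose a set $S_0$, vectors $v_n$ and probes $b_m$ attaining $\Gamma$. Put $b_n=I^{-1/2}\mathbf 1$ for $n\in S_0$. Since probes are nonnegative,
$$
\bar u_{rn}=\langle b_n,u_r^{(n)}\rangle/\|b_n\|_1\in[\beta,\alpha].
$$
Define a $\rho$-configuration by
$$
w_r=\prod_{n=1}^N\frac{\bar u_{rn}}\beta,\qquad
z_{rn}=\frac{\langle v_n,u_r^{(n)}\rangle}{\rho\sqrt I\,\bar u_{rn}}\ \ (n\in S_0),\qquad z_{rn}=0\ \ (n\notin S_0).
$$
Its moments vanish unless $S\subseteq S_0$, in which case
$$
M(v_S,b_{S^c})=\beta^N\rho^{|S|}\Big(\prod_{n=1}^N\|b_n\|_1\Big)\mu_S.
$$
The product in parentheses has order $I^{N/2}$. By (4), the configuration satisfies the hypothesis of Lemma 2 with $A=L$. Therefore $\Gamma\le C\mu_{S_0}^2\le L\Omega_\rho$, and (1) absorbs the remaining terms. ∎

## 4 Low-Degree Lower Bound

We now turn a hidden configuration into a prior.

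**Theorem 5.** *Fix $1\le\rho<\alpha/\beta$. Every estimator of degree $D\ge1$ has risk at least $cD^{-C}\Omega_\rho$ over $\mathcal P_R$.*

*Proof.* Take a hidden configuration attaining $\Omega_\rho$. Choose $\beta'>\beta$ with $\rho\beta'<\alpha$. Let $v_1,\dots,v_N$ be independent and uniform in $\{\pm1\}^I$, and set
$$
u_r^{(n)}=\beta'w_r^{1/N}(\mathbf 1+\theta z_{rn}v_n).
$$
For $\theta>0$ below a small constant, these factors lie in $[\beta,\alpha]^I$. Writing $v_S(\mathbf i)=\prod_{n\in S}v_n(i_n)$, the resulting tensor is
$$
M_{\mathbf i}=m_0+\sum_{|S|\ge2}c_Sv_S(\mathbf i), \tag{5}
$$
with $m_0=\beta'^N\mu_\emptyset$ and $c_S=\beta'^N\theta^{|S|}\mu_S$. We have
$$
\sum_S|c_S|\le m_0\big((1+\theta)^N-1\big),\qquad c_S^2\le C\theta^4I^{|S|/2}/H.
$$
Thus Lemma 3 applies with $\theta=cD^{-(N+4)/4}$. The Bayes risk is at least $\frac12\sum_Sc_S^2\ge c\theta^{2N}\Omega_\rho$, and the worst-case risk is no smaller. ∎

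*Proof of Theorem 3.* The upper bound is in Theorem 4. For the lower bound, use (5) with $m_0=(\tilde\alpha+\tilde\beta)/2$ and one nonzero coefficient,
$$
c_{[N]}^2=cD^{-N-4}\min\{1,I^{N/2}/H\}.
$$
For small $c$, this tensor lies in $\mathcal S_2$ and Lemma 3 applies. ∎

## 5 Moment Bounds and Examples

It remains to evaluate $\Omega_\rho$. For $R$ weighted points in $\mathbb R^j$, write
$$
\sigma_j=\max_{\emptyset\ne S\subsetneq[j]}|\mu_S|.
$$
Call the points *pure of order $j$* if $\sigma_j=0$ and $\mu_{[j]}\ne0$. Shrinking such points and adding zero rows and columns gives
$$
\Omega_\rho\ge c\min\{1,I^{j/2}/H\}, \tag{6}
$$
provided $j\le N$ and the weights lie in $[1,\rho^N]$.

**Orders two and three.** With unit weights, the two points $\pm(1,1)$ are pure of order two. The four points of $\{\pm1\}^3$ with coordinate product $1$ are pure of order three.

**Order four with six points.** The polynomial $s^3-6s^2-6s+16$ has a root $s\in(1,2)$. Since $2(2s+4)>s^2$, there are real $x_1,x_2$ with
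$$
x_1+x_2=s,\qquad x_1^2+x_2^2=2s+4.
$$
The equation for $s$ gives
$$
x_1^3+x_2^3=\tfrac32s(2s+4)-\tfrac12s^3=3s+8.
$$
Give unit weight to the six points
$$
x_1\mathbf 1,\qquad x_2\mathbf 1,\qquad \mathbf 1-(s+4)e_n\quad(n=1,\dots,4).
$$
Every moment with $|S|=d$ equals $m_d=4-d(s+4)+x_1^d+x_2^d$. Hence $m_1=m_2=m_3=0$, whereas
$$
m_4=m_4-2m_3+m_2=\sum_{i=1}^2x_i^2(x_i-1)^2>0,
$$
because $x_1^2+x_2^2>2$. These points are pure of order four.

*Proof of Theorem 1.* If $|S|>\lfloor R/2\rfloor+1$, then $2|S|-2>R$. Theorem 6 then bounds $|\mu_S|$ by a constant times the largest moment of a nonempty proper subset. By induction on $|S|$, every nonempty moment of a hidden configuration has square at most $CI^{k/2}/H$. The moments are also bounded, so
$$
\Omega_{\alpha/\beta}\le C\min\{1,I^{k/2}/H\}.
$$
Theorem 4 gives the upper bound.

For $j=\min\{k,4\}$, the examples use $2j-2\le R$ points with unit weights. The lower bound follows from (6) and Theorem 5 with $\rho=1$. ∎

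**Order $2g$ with $2g^2$ points.** Let $x_1,\dots,x_g$ be the zeros of the Chebyshev polynomial $T_g$. The Hermite interpolation formula at these nodes, evaluated at $1$, reads
$$
p(1)=\frac1{g^2}\sum_{s=1}^g\frac{p(x_s)+(1-x_s^2)p'(x_s)}{1-x_s},\qquad\deg p<2g. \tag{7}
$$
It fails for $T_g^2$, and hence for every polynomial of degree exactly $2g$. Give weight $2/(1-x_s)$ to each of the points
$$
(x_s-1)\mathbf 1+2g(1-x_s^2)e_n,\qquad s\le g,\quad n\le2g.
$$
A moment with $|S|=d$ is a positive multiple of the right side of (7) for $p(x)=(x-1)^d$. The points are therefore pure of order $2g$.

*Proof of Theorem 2.* (a) Regard $I$ as real. For $H=I^h$, the function $(\rho,I)\mapsto\Omega_\rho$ is positive and semialgebraic. By quantifier elimination [16], its graph at fixed $\rho$ lies on an algebraic curve whose degree is bounded independently of $\rho$. Its Puiseux expansion at infinity gives
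$$
\Omega_\rho\sim c(\rho)I^{e(\rho)-h}.
$$
The exponent is determined by an edge of the Newton polygon of that curve, so $e(\rho)$ takes finitely many rational values. It is nondecreasing in $\rho$, and at least $1$ by (1). Outside finitely many ratios $\alpha/\beta$, there is thus some $\rho<\alpha/\beta$ with $e(\rho)=e(\alpha/\beta)$. Apply Theorems 4 and 5.

(b) Define $k_R$ as the largest $j\ge2$ with the following property. For some $W\ge1$, no inequality $|\mu_{[j]}|\le C\sigma_j$ holds uniformly over $w\in[1,W]^R$ and $z\in[-1,1]^{R\times j}$. Theorem 6 and the last example give the stated bounds on $k_R$. The induction used for Theorem 1 gives $\Omega_\rho\le CI^{k_R/2}/H$ for every fixed $\rho$.

For the reverse bound, fix $j=k_R$ and a corresponding $W$. For small $t>0$, let $\phi(t)$ be the minimum of $\sigma_j$ subject to $|\mu_{[j]}|=t$. If there is a pure configuration with these weights, then $\phi(t)=0$ for small $t$. Otherwise, compactness and the definition of $k_R$ give $\liminf_{t\to0}\phi(t)/t=0$. Since $\phi$ is semialgebraic, in both cases $\phi(t)\le t^{1+\delta}$ near zero, for some $\delta>0$.

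Fix $1<\rho<\alpha/\beta$. Take $N\ge j$ so large that $\rho^N\ge W$ and $\delta(N-j/2)\ge j/2$. With $t^2=I^{j/2-N}$, we obtain a $\rho$-configuration satisfying
$$
\mu_{[j]}^2=I^{j/2}/H,\qquad\sigma_j^2\le1/H.
$$
Lemma 2 with $A=1$ gives $\Omega_\rho\ge cI^{j/2}/H$. Theorems 4 and 5 finish the proof. ∎

## 6 Required Lemmas

### 6.1 Concentration and Moment Lemmas

The first lemma controls Poisson noise at every sparsity level.

**Lemma 1.** *Let $E$ be an $I\times q$ matrix of independent centered Poisson variables with variances at most $\lambda$. Let $F$ be a fixed $q\times p$ matrix with rows $F_j$. With probability at least $1-(I+p)e^{-t}$,*
$$
\|EF\|\le\sqrt{2t\lambda\max\{\|F\|_F^2,\,I\|F\|^2\}}+t\max_j\|F_j\|.
$$

The second allows slack in the definition of a hidden configuration.

**Lemma 2.** *Let $A\ge1$. If a $\rho$-configuration satisfies $\mu_S^2\le AI^{\max\{2,|S|\}/2}/H$ for every nonempty $S$, then $\max_{S\ne\emptyset}\mu_S^2\le CA^N\Omega_\rho$.*

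The next inequality is what limits the exponent. It must be linear in the lower moments: a fractional power would cost a power of $H$ in the risk.

**Theorem 6.** *Let $j\ge3$, $2j-2>R$ and $W\ge1$. There is $C=C(j,R,W)$ such that*
$$
|\mu_{[j]}|\le C\sigma_j
$$
*for all $w\in[1,W]^R$ and $z\in[-1,1]^{R\times j}$.*

### 6.2 Low-Degree Lemma

**Lemma 3.** *Let $M$ have the form (5), with $m_0>0$ and independent uniform signs. Suppose that $\sum_S|c_S|\le m_0/2$ and*
$$
c_S^2\le\varepsilon m_0I^{|S|/2}/H,\qquad\varepsilon=2^{-3N-3}(D+1)^{-N-4}.
$$
*Then every polynomial $f$ of degree at most $D$ and every index $\mathbf i$ satisfy*
$$
\mathbb E\big(f(X)-M_{\mathbf i}\big)^2\ge\tfrac12\sum_Sc_S^2.
$$

### 6.3 Proof of Lemmas

#### 6.3.1 Proof of Lemma 1

We use the matrix Bernstein inequality [17, Theorem 1.6]. For independent centered $I\times p$ matrices $Z_a$ with $\|Z_a\|\le K$, it states that
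$$
\mathbb P\Big(\Big\|\sum_aZ_a\Big\|\ge x\Big)\le(I+p)\exp\Big(-\frac{x^2/2}{\nu+Kx/3}\Big),
$$
where $\nu$ bounds both $\|\sum_a\mathbb EZ_aZ_a^\top\|$ and $\|\sum_a\mathbb EZ_a^\top Z_a\|$.

In $EF=\sum_{i,j}E_{ij}e_iF_j$, approximate each Poisson variable by a sum of Bernoulli variables with the same total mean. We may take $K=\max_j\|F_j\|$ and $\nu=\lambda\max\{\|F\|_F^2,I\|F\|^2\}$. Set $x=\sqrt{2\nu t}+Kt$ and pass to the Poisson limit. ∎

#### 6.3.2 Proof of Lemma 2

Put $\bar z_n=\mu_{\{n\}}/\mu_\emptyset$, so that $|\bar z_n|\le\min\{1,\sqrt{AI/H}\}$. Define $z'_{rn}=\theta(z_{rn}-\bar z_n)$, with $\theta=c/\sqrt A$. Its first moments vanish. For $|S|\ge2$,
$$
|\mu'_S|=\theta^{|S|}\Big|\sum_{S'\subseteq S}\mu_{S'}\prod_{n\in S\setminus S'}(-\bar z_n)\Big|\le C\theta\sqrt{AI^{|S|/2}/H}.
$$
For small $c$, the configuration $(w,z')$ is therefore hidden. Expanding $z=z'/\theta+\bar z$ gives, for nonempty $S$,
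$$
|\mu_S|\le C\theta^{-N}\sqrt{\Omega_\rho}+C\sqrt{AI/H}.
$$
The claim follows from (1). ∎

#### 6.3.3 Proof of Theorem 6

Normalize the weights to a probability measure on $[R]$, and view the columns $z_1,\dots,z_j$ as random variables. In this proof, norms and orthogonality refer to the resulting $R$-dimensional $L^2$ space.

If the claim fails, there is a sequence of configurations with $\mu:=\mu_{[j]}\ne0$ and $\sigma:=\sigma_j=o(|\mu|)$. Rescale each $z_n$ to have norm one. All scaling factors are at least one, so $\sigma/|\mu|$ does not increase. The probabilities are bounded below, so the rescaled variables are uniformly bounded. In particular, $\mu=O(1)$ and $\sigma\to0$.

Set $f_1=z_1$. For $2\le d\le j-1$, let $f_d$ be $f_{d-1}z_d$ minus its orthogonal projection onto the span of
$$
\mathcal L_d=\{1,z_2,\dots,z_d,f_1,\dots,f_{d-1}\}.
$$
We prove the following by induction on $d$, along the sequence.

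1. The variable $f_d$ is represented by a multilinear polynomial in $z_1,\dots,z_d$ with bounded coefficients, in which $z_1\cdots z_d$ has coefficient one.
2. We have $\|f_d\|\ge c|\mu|$, and $\|f_d\|\le C\|f_i\|$ for $i\le d$.
3. After normalization, the vectors $1,z_2,\dots,z_{j-1},f_1,\dots,f_d$ have pairwise inner products $o(1)$.

All three hold for $d=1$. Suppose they hold for $d-1$.

By property 3, the coefficient of $g\in\mathcal L_d$ in the projection is at most $2\|f_{d-1}z_d\|/\|g\|$ in absolute value, far enough along the sequence. This is bounded by property 2 and the boundedness of $z_d$. No polynomial representing an element of $\mathcal L_d$ contains $z_1\cdots z_d$. This proves property 1.

Next, $\|f_d\|\le\|f_{d-1}z_d\|\le C\|f_{d-1}\|$. Since $d<j$, property 1 gives
$$
\mathbb E[f_dz_{d+1}\cdots z_j]=\mu+O(\sigma).
$$
Hence $\|f_d\|\ge c|\mu|$, which proves property 2.

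Finally, $f_d$ is orthogonal to $\mathcal L_d$. For $d<n\le j-1$, the inner product $\mathbb E[f_dz_n]$ involves only moments of nonempty proper subsets. It is therefore $O(\sigma)=o(\|f_d\|)$, which proves property 3.

At $d=j-1$, we have $1+(j-2)+(j-1)=2j-2$ linearly independent vectors. This contradicts $2j-2>R$. ∎

#### 6.3.4 Proof of Lemma 3

Fix the target index $\mathbf i_0$ and put $\xi=M_{\mathbf i_0}-m_0$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=\sum_Sc_S^2$. It suffices to prove that every $f$ of degree at most $D$ satisfies
$$
\big(\mathbb E[\xi f(X)]\big)^2\le\tfrac12\,\mathbb E\xi^2\;\mathbb Ef(X)^2. \tag{8}
$$
Indeed, (8) says that the projection of $\xi$ onto these polynomials has squared norm at most $\frac12\mathbb E\xi^2$.

**Reduction to cumulants.** Put $\tau_0=HI^{-N}$, $b=\tau_0m_0/2$ and $s_{\mathbf i}=\tau_0M_{\mathbf i}-b\ge0$. Write $X=Z+Y$, where $Y\sim\mathrm{Poisson}(s)$ given the signs $v$, and $Z$ has independent $\mathrm{Poisson}(b)$ entries that are independent of $(v,Y)$.

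The function $g(s)=\mathbb Ef(\mathrm{Poisson}(b+s))$ is a polynomial of degree at most $D$. For a multi-index $\gamma$, let $\kappa_\gamma$ be the joint cumulant of $\xi$ and the variables $s_{\mathbf i}$, each repeated $\gamma_{\mathbf i}$ times. Near $t=0$,
$$
\mathbb E\big[\xi e^{\langle t,s\rangle}\big]=\Big(\sum_\gamma\frac{\kappa_\gamma t^\gamma}{\gamma!}\Big)\mathbb Ee^{\langle t,s\rangle}.
$$
Applying $g(\partial_t)$ at zero gives
$$
\mathbb E[\xi f(X)]=\sum_{|\gamma|\le D}\frac{\kappa_\gamma}{\gamma!}\,\mathbb E\,\partial^\gamma g(s).
$$

Consider the likelihood ratio $\mathcal R_t=\prod_{\mathbf i}e^{-t_{\mathbf i}}(1+t_{\mathbf i}/b)^{Z_{\mathbf i}}$, and set $h_\gamma=\partial_t^\gamma\mathcal R_t|_{t=0}$. For small $t,t'$,
$$
g(s+t)=\mathbb E[f(X)\mathcal R_t\mid v],\qquad\mathbb E[\mathcal R_t\mathcal R_{t'}]=e^{\langle t,t'\rangle/b}.
$$
Thus $\mathbb E\,\partial^\gamma g(s)=\mathbb E[f(X)h_\gamma]$, and the $h_\gamma$ are orthogonal with $\mathbb Eh_\gamma^2=\gamma!/b^{|\gamma|}$. Since $\kappa_0=0$, Cauchy–Schwarz yields
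$$
\big(\mathbb E[\xi f(X)]\big)^2\le\mathbb Ef(X)^2\sum_{d=1}^D\frac1{d!\,b^d}\sum_{\mathbf i_1,\dots,\mathbf i_d}\kappa(\xi,s_{\mathbf i_1},\dots,s_{\mathbf i_d})^2. \tag{9}
$$

**Counting.** By multilinearity, the cumulant in (9) equals
$$
\tau_0^d\sum_{S_0,\dots,S_d}c_{S_0}\cdots c_{S_d}\,\kappa\big(v_{S_0}(\mathbf i_0),\dots,v_{S_d}(\mathbf i_d)\big).
$$
The partition formula bounds each cumulant of signs by $(d+1)^{d+1}$. By symmetry under flipping a single sign, it vanishes unless every $v_n(i)$ occurs an even number of times.

Fix $S_0,\dots,S_d$, and suppose mode $n$ belongs to $d_n$ of the sets $S_1,\dots,S_d$. In a nonzero term, the corresponding $d_n$ coordinates take at most $d_n/2$ values other than the $n$th coordinate of $\mathbf i_0$. There are at most $(d+1)^{d_n}I^{d_n/2}$ choices for them. The other $d-d_n$ coordinates in this mode are unrestricted. The number of contributing tuples is therefore at most
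$$
(d+1)^{Nd}\prod_{a=1}^dI^{N-|S_a|/2}.
$$

Apply Cauchy–Schwarz to the at most $2^{N(d+1)}$ choices of sets. The $d$th summand in (9) is at most
$$
\mathbb E\xi^2\;2^{N(d+1)}(d+1)^{2d+2+Nd}\Big(\frac{2H}{m_0}\sum_Sc_S^2I^{-|S|/2}\Big)^d.
$$
By hypothesis, this is at most
$$
\mathbb E\xi^2\,\big(2^{3N+1}(D+1)^{N+4}\varepsilon\big)^d=4^{-d}\,\mathbb E\xi^2.
$$
Summing over $d\ge1$ proves (8). ∎

## 7 Conclusions and Future Work

For Poisson tensors of fixed order with factors in a fixed positive interval, near-efficient estimation of the parameter tensor is possible in polynomial time through rank three. From rank four onward, low-degree estimators miss the CRLB by a power of $I$ whenever $H\ge I^{1+\epsilon}$. One moment problem governs both bounds, and we have solved it explicitly for orders up to four and for ranks up to seven.

We have not determined $k_R$ for $R\ge8$, nor whether the exponent in Theorem 2(a) is always a multiple of $1/2$. The logarithmic factors in the upper bound depend on the order and have not been optimized. It would be useful to know whether a tractable estimator can remove them, or even attain the leading constant of the CRLB, at ranks two and three.

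## References

[1] O. López, A. Prasadan, C. Llosa-Vite, R. B. Lehoucq and D. M. Dunlavy. Near-efficient and non-asymptotic multiway inference. arXiv:2511.05368, 2025.

[2] Z. Zhou and Y. Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520, 2026.

[3] C. Llosa-Vite, D. M. Dunlavy, R. B. Lehoucq, O. López and A. Prasadan. A latent-variable formulation of the Poisson canonical polyadic tensor model: maximum likelihood estimation and Fisher information. arXiv:2511.05352, 2025.

[4] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. *NeurIPS*, 2020.

[5] R. Han, R. Willett and A. R. Zhang. An optimal statistical and computational framework for generalized tensor estimation. *Annals of Statistics* 50, 2022.

[6] E. Richard and A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

[7] A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. *IEEE Transactions on Information Theory* 64, 2018.

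[8] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[9] A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics* 71, 2018.

[10] J. Feldman, R. O'Donnell and R. A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing* 37, 2008.

[11] P. Jain and S. Oh. Learning mixtures of discrete product distributions using spectral decompositions. *COLT*, 2014.

[12] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

[13] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics* 50, 2022.

[14] D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

[15] V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing* 47, 2018.

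[16] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.
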